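\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kernel}{\mathrm{kernel}}

\begin{document}

\title{\bf Projection Consensus over Random Networks:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks
\maketitle

\begin{abstract}
In the projection consensus algorithm, the nodes of a network solve a linear equation by repeatedly averaging their neighbors' states and projecting onto their own solution sets. Yi, Lei, Chen, Hong and Shi showed that over a $\ast$-mixing random network with a connected persistent graph, this algorithm converges almost surely, and exponentially in mean square. In this paper, we give a self-contained proof of their theorem in less than a page, with no added assumption. The proof rests on one identity: the squared error lost in a step equals the weighted sum of the squared distances from the new states to the old ones. This identity lets us treat each edge separately, so that no matrix product is estimated and the graphs in a time window never have to be jointly connected. The same argument gives an explicit convergence rate, and it covers the randomized projection algorithm without assuming a unique solution.
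\end{abstract}

\section{Introduction}

\subsection{Motivation}

When the rows of a linear equation are spread over a network, the nodes can find a solution by alternating consensus steps with local projections \cite{NOP,MLM,SAH}. For deterministically switching graphs, exponential convergence is known under repeated joint connectivity \cite{MLM,LMNB}. For random graphs with temporal dependence, almost sure convergence of a related fixed-point iteration was obtained in \cite{AE}. Yi, Lei, Chen, Hong and Shi \cite{Yi} then established an exponential rate for the projection consensus algorithm over $\ast$-mixing random graphs.

Their proof, which is the only one of this theorem known to us, goes through seven lemmas and reduces the random problem to the deterministic one. It estimates the probability of a long prescribed pattern of edges. On that pattern it invokes a contraction theorem for products of projections and stochastic matrices in a mixed matrix norm \cite{MLM,LMNB}. The dynamics are split into two subsystems when the solution is not unique, and almost sure convergence is drawn from a Borel--Cantelli lemma for mixing events \cite{BHK}. The purpose of this paper is to show that all of these steps can be avoided.

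\subsection{Problem Definition}

We adopt the setting of \cite{Yi}. Consider the equation
\begin{equation}\label{eq:lin}
\bz=\bH\by
\end{equation}
in the unknown $\by\in\mathbb{R}^m$. Its rows are divided among the nodes in $\mathrm{V}=\{1,\dots,N\}$, and node $i$ knows only its own block $\bz_i=\bH_i\by$. We take $N\ge2$, as a single node finishes with one projection.

At time $t=0,1,\dots$ the nodes communicate over a random undirected graph $\mathcal{G}(t)=\{\mathrm{V},\mathcal{E}(t)\}$. Let $\mathcal{I}_{ij}(t)$ be the indicator of the event $\{i,j\}\in\mathcal{E}(t)$, and let $\mathcal{F}_n^k$ be the $\sigma$-algebra generated by the graphs at times $n$ through $k$.

{\bf Standing Assumption.} The graph process is $\ast$-mixing \cite{BHK}: there are numbers $\lambda_k\downarrow0$ such that
\begin{equation}\label{eq:mix}
|\PP(\mathsf{A}\cap\mathsf{B})-\PP(\mathsf{A})\PP(\mathsf{B})|\le\lambda_k\PP(\mathsf{A})\PP(\mathsf{B})
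\end{equation}
whenever $n\ge0$, $k\ge1$, $\mathsf{A}\in\mathcal{F}_0^n$ and $\mathsf{B}\in\mathcal{F}_{n+k}^\infty$.

\subsection{Main Results}

\noindent(i) We give a short proof of the main convergence theorem \cite[Theorem 1]{Yi} in its full generality, including non-unique solutions, arbitrary initial states, and the formula for the limit. Only elementary linear algebra and probability are used.

\noindent(ii) As by-products, we obtain an explicit rate, and we remove the uniqueness assumption from the result on randomized projections \cite[Theorem 3]{Yi}. The spectral bounds for i.i.d.\ graphs and the least-squares algorithm in \cite{Yi} are separate results and are not treated here.

Several ideas in the proof come from earlier work. Exact formulas for the decrease of a quadratic Lyapunov function under averaging appear in \cite{NOOT,TN,NL}. The closest in method is the work of Nedi\'c and Liu \cite{NL}, who apply the Cauchy--Schwarz inequality along paths and obtain a linear rate for projected averaging, provided that the graph contains a rooted spanning tree at every time. Bounding the movement of the iterates by the decrease of the error is standard for projection methods \cite{BB,BNP}. Testing the present error against the conditional law of future data is the idea of stochastic persistence of excitation \cite{Guo}, which was used over random graphs with diminishing gains in \cite{WLZ}. The conserved quantity that identifies the limit is taken from \cite{SAH,Yi}. Our contribution is to write the decrease in the two-time form \eqref{eq:id} below, and to use it one edge at a time.

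\subsection{Paper Organization}

Section \ref{sec:main} states the results and compares the proof with earlier approaches, and Section \ref{sec:con} concludes. Appendix \ref{app:1} contains the entire proof of the main theorem. The two by-products are proved in Appendices \ref{app:2} and \ref{app:3}.

\medskip
\noindent{\bf Notation and Terminology}. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_{\Omega}$ for the orthogonal projection onto an affine space $\Omega$. A vector $\bu\in\mathbb{R}^{mN}$ has blocks $\bu_1,\dots,\bu_N\in\mathbb{R}^m$. The matrix $\bP_i$ is the orthogonal projector onto $\kernel(\bH_i)$.

\section{Projection Consensus over Mixing Networks}\label{sec:main}

\subsection{The Algorithm}

As in \cite{Yi}, the weight matrices $\bW(t)\in\mathbb{R}^{N\times N}$ obey the following rules for a fixed $\eta\in(0,1)$.
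\begin{itemize}
\item For each $t$, the matrix $\bW(t)$ is a function of $\mathcal{G}(t)$.
\item $\bW_{ij}(t)\ge\eta$ if $i=j$ or $\{i,j\}\in\mathcal{E}(t)$, and all other entries vanish.
\item $\bW(t)$ is symmetric, and its rows and columns sum to one.
\end{itemize}
Let $\mathcal{A}_i=\{\by:\bz_i=\bH_i\by\}$, so that $\mathcal{A}^*=\bigcap_i\mathcal{A}_i$ is the solution set of \eqref{eq:lin}. Starting from deterministic states $\bx_i(0)\in\mathbb{R}^m$, the projection consensus algorithm \cite{NOP} runs
\begin{equation}\label{eq:alg}
\bx_i(t+1)=\Pi_{\mathcal{A}_i}\Big(\sum_{j=1}^N\bW_{ij}(t)\bx_j(t)\Big),\quad i\in\mathrm{V}.
\end{equation}
When $\mathcal{A}^*\ne\emptyset$, we define a solution $\by^*\in\mathcal{A}^*$, the errors, and the total squared error by
\begin{gather*}
\by^*\triangleq\frac1N\sum_{i=1}^N\Pi_{\mathcal{A}^*}(\bx_i(0)),\\
\be_i(t)\triangleq\bx_i(t)-\by^*,\qquad f(t)\triangleq\sum_{i=1}^N\|\be_i(t)\|^2.
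\end{gather*}

\subsection{Main Convergence Result}

\begin{definition}
For $p\in(0,1)$, the $p$-persistent graph $\mathcal{G}_P(p)=\{\mathrm{V},\mathcal{E}_P(p)\}$ has as edges the pairs $\{i,j\}$ with $\PP(\{i,j\}\in\mathcal{E}(t))\ge p$ for every $t\ge0$. Its number of edges is denoted by $b$.
\end{definition}

The following is Theorem 1 of \cite{Yi}.

\begin{theorem}\label{thm:1}
Let \eqref{eq:lin} be solvable and let $\mathcal{G}_P(p)$ be connected. Then for every initial state, the algorithm \eqref{eq:alg} has the following properties.

(i) With probability one, $\bx_i(t)\to\by^*$ for all $i\in\mathrm{V}$.

(ii) There are $c_1>0$ and $\mu_1\in(0,1)$ such that $\EE[f(t)]\le c_1\mu_1^t$ for all $t\ge0$.
\end{theorem}

Appendix \ref{app:1} proves the theorem, and the idea is as follows. Expanding a square gives
\begin{equation}\label{eq:id}
f(t)-f(t+1)=\sum_{i,j=1}^N\bW_{ij}(t)\|\be_i(t+1)-\be_j(t)\|^2 .
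\end{equation}
The diagonal terms charge every movement of a node, and the other terms charge every gap across an active edge. Suppose that two nodes disagree now and are linked a little later. Either they move in the meantime, or their gap is still there when the link appears, and $f$ drops in both cases. By mixing, a persistent link appears at the later time with probability bounded away from zero, whatever the present state is. Finally, the disagreement across the persistent edges is at least a fixed multiple of $f$.

The theory of paracontractions \cite{FM} or of averaged operators \cite{BNP} could also be used to replace the matrix product theorem in \cite{Yi}. On that route one would still prove a contraction that is uniform over jointly connected windows, and then bound the conditional probability of such a window by repeated use of \eqref{eq:mix}. The present proof has neither step. The mixing condition is applied to a single edge at a single time, and connectivity enters only in showing that one fixed quadratic form is positive definite. Moreover, \eqref{eq:id} accounts for the averaging and the projection together, so the two need no separate estimates.

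\subsection{Explicit Convergence Rate}

Suppose $\bH\ne\mathbf{0}$. Let $a$ be the second smallest eigenvalue of the Laplacian of $\mathcal{G}_P(p)$, and let $\sigma$ be the smallest positive eigenvalue of $\mathbf{M}\triangleq\frac1N\sum_i(\mathbf{I}_m-\bP_i)$. The next result is proved in Appendix \ref{app:2}.

\begin{theorem}\label{thm:2}
In the setting of Theorem \ref{thm:1}, let $\kappa\ge1$ be any integer with $\lambda_\kappa<1$. Then for all $t\ge0$,
\[
\EE[f(t)]\le\Big(1-\frac{\eta a\sigma(1-\lambda_\kappa)p}{2b\kappa}\Big)^{t/\kappa-1}f(0).
\]
\end{theorem}

The guaranteed decrease per window is thus linear in $p$, whereas the one in \cite{Yi} carries the factor $p^{\,bN(N-1)/2}$. The linear order cannot be improved. Indeed, let the graphs be i.i.d., equal to a fixed connected graph with probability $p$ and edgeless otherwise. If $\bx_i(0)\in\mathcal{A}_i$ for all $i$, then no node moves before the first edge appears, so $\EE[f(t)]\ge(1-p)^tf(0)$.

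\subsection{Randomized Projection}

A variant of \eqref{eq:alg} based on the randomized Kaczmarz method \cite{SV} was proposed in \cite{Yi}. Let every $\bH_i$ be nonzero. At time $t$, node $i$ draws its $r$th row $\bH_i^{(r)}$ with probability $\|\bH_i^{(r)}\|^2/\|\bH_i\|_F^2$. The draws are independent of one another and of the graph process. With $\mathcal{A}_i(t)$ denoting the solution set of the drawn scalar equation, the update is
\begin{equation}\label{eq:rand}
\bx_i(t+1)=\Pi_{\mathcal{A}_i(t)}\Big(\sum_{j=1}^N\bW_{ij}(t)\bx_j(t)\Big),\quad i\in\mathrm{V}.
\end{equation}

\begin{theorem}\label{thm:3}
Let \eqref{eq:lin} be solvable and let $\mathcal{G}_P(p)$ be connected. Then both conclusions of Theorem \ref{thm:1} hold for the algorithm \eqref{eq:rand}.
\end{theorem}

The case of a unique solution is \cite[Theorem 3]{Yi}, whose proof extends the matrix product theory of \cite{MLM} to varying projections. In Appendix \ref{app:3}, one further use of the diagonal terms in \eqref{eq:id} suffices.

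\section{Conclusions}\label{sec:con}

We derived the almost sure and exponential mean-square convergence of projection consensus over $\ast$-mixing networks from the identity \eqref{eq:id}. Unique and non-unique solutions are handled together, and an explicit rate and the randomized variant follow with little extra work. The proof uses only the lower bound on $\PP(\mathsf{A}\cap\mathsf{B})$ in \eqref{eq:mix}, at a single lag. It does rely on the column sums of the weights, and finding an equally short argument for weights that are only row stochastic is a natural next question.

\appendices

\section{Proof of Theorem \ref{thm:1}}\label{app:1}

\subsection*{\bf A.1 Preliminary Lemmas}

Since $\mathcal{A}_i=\by^*+\kernel(\bH_i)$ and the rows of $\bW(t)$ sum to one, \eqref{eq:alg} reads
\begin{equation}\label{eq:err}
\be_i(t+1)=\bP_i\sum_{j}\bW_{ij}(t)\be_j(t).
\end{equation}

\begin{lemma}\label{lem:id}
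The identity \eqref{eq:id} holds for all $t\ge0$. In particular, $f$ is non-increasing.
\end{lemma}
{\em Proof}. As $\langle\bP_i\bv,\bv\rangle=\|\bP_i\bv\|^2$ for every $\bv$, \eqref{eq:err} gives
\[
\sum_j\bW_{ij}(t)\langle\be_i(t+1),\be_j(t)\rangle=\|\be_i(t+1)\|^2 .
\]
The rows and columns of $\bW(t)$ sum to one, so the right side of \eqref{eq:id} expands to $f(t+1)-2f(t+1)+f(t)$. \hfill$\square$

\begin{lemma}\label{lem:gap}
Let $D(\bu)\triangleq\sum_{\{i,j\}\in\mathcal{E}_P(p)}\|\bu_i-\bu_j\|^2$. There is a deterministic $\gamma>0$ such that $D(\be(t))\ge\gamma f(t)$ for all $t\ge1$.
\end{lemma}
{\em Proof}. Let $\bv\in\kernel(\bH)$. Then $\bP_i\bv=\bv$ for all $i$, so by \eqref{eq:err} and the column sums, $\langle\bv,\sum_i\be_i(t)\rangle$ does not depend on $t$. At $t=0$ it equals $\sum_i\langle\bv,\bx_i(0)-\Pi_{\mathcal{A}^*}(\bx_i(0))\rangle=0$. Hence for $t\ge1$ the vector $\be(t)$ lies in the subspace
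\[
\mathcal{U}\triangleq\Big\{\bu:\ \bH_i\bu_i=\mathbf{0}\ \ \forall i,\ \ \sum_i\bu_i\perp\kernel(\bH)\Big\}.
\]
If $\bu\in\mathcal{U}$ and $D(\bu)=0$, then all $\bu_i$ coincide because $\mathcal{G}_P(p)$ is connected. Their common value lies in $\kernel(\bH)$ and is orthogonal to it, so $\bu=\mathbf{0}$. The quadratic form $D$ is therefore positive definite on the finite-dimensional space $\mathcal{U}$, which proves the claim. \hfill$\square$

\subsection*{\bf A.2 Proof of Theorem \ref{thm:1}}

Fix an integer $\kappa\ge1$ with $\lambda_\kappa<1$, and put $q\triangleq(1-\lambda_\kappa)p$. Let $t\ge1$, $s\triangleq t+\kappa-1$, and $\{i,j\}\in\mathcal{E}_P(p)$. We write $\be_i(t)-\be_j(t)$ as a sum of $2\kappa$ differences:
\begin{align*}
&\sum_{k=t}^{s}\big(\be_i(k)-\be_i(k+1)\big)+\big(\be_i(s+1)-\be_j(s)\big)\\
&\qquad+\sum_{k=t}^{s-1}\big(\be_j(k+1)-\be_j(k)\big).
\end{align*}
Summing \eqref{eq:id} over the times $t,\dots,s$ expresses $f(t)-f(t+\kappa)$ as a sum of nonnegative terms. If $\{i,j\}\in\mathcal{E}(s)$, the squared norms of the $2\kappa$ differences occur in distinct terms of that sum, each with weight at least $\eta$. By the Cauchy--Schwarz inequality,
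\begin{equation}\label{eq:path}
\mathcal{I}_{ij}(s)\|\be_i(t)-\be_j(t)\|^2\le\frac{2\kappa}{\eta}\big(f(t)-f(t+\kappa)\big).
\end{equation}

The vector $\be(t)$ is a function of $\mathcal{G}(0),\dots,\mathcal{G}(t-1)$, and so takes finitely many values. For each value $\bu$, \eqref{eq:mix} with $n=t-1$ and $k=\kappa$ gives
\[
\PP\big(\be(t)=\bu,\ \mathcal{I}_{ij}(s)=1\big)\ge q\,\PP\big(\be(t)=\bu\big).
\]
Multiplying by $\|\bu_i-\bu_j\|^2$ and summing over $\bu$, we get
\begin{equation}\label{eq:edge}
\EE\big[\mathcal{I}_{ij}(s)\|\be_i(t)-\be_j(t)\|^2\big]\ge q\,\EE\big[\|\be_i(t)-\be_j(t)\|^2\big].
\end{equation}
Combining \eqref{eq:path} with \eqref{eq:edge} and averaging over the $b$ persistent edges yields
\begin{equation}\label{eq:drop}
\EE[f(t)-f(t+\kappa)]\ge\frac{\eta q}{2b\kappa}\,\EE[D(\be(t))].
\end{equation}

Set $\delta\triangleq\eta q\gamma/(2b\kappa)$, decreasing $\gamma$ if necessary so that $\delta<1$. By \eqref{eq:drop} and Lemma \ref{lem:gap}, $\EE[f(t+\kappa)]\le(1-\delta)\EE[f(t)]$ for all $t\ge1$. Since $f$ is non-increasing and $\lfloor(t-1)/\kappa\rfloor\ge t/\kappa-1$, it follows that
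\begin{equation}\label{eq:rate}
\EE[f(t)]\le(1-\delta)^{t/\kappa-1}f(0),\quad t\ge0 .
\end{equation}
This proves (ii) with $\mu_1=(1-\delta)^{1/\kappa}$. It also shows that $\EE[\sum_tf(t)]<\infty$. Hence $f(t)\to0$ almost surely, which is (i). \hfill$\square$

\section{Proof of Theorem \ref{thm:2}}\label{app:2}

We show that Lemma \ref{lem:gap} holds with $\gamma=a\sigma$. Let $\bu\in\mathcal{U}$ and $\bar{\bu}\triangleq\frac1N\sum_i\bu_i$. Since $\bar{\bu}$ is orthogonal to $\kernel(\bH)=\kernel(\mathbf{M})$,
\[
\sum_i\|\bP_i\bar{\bu}\|^2=N\langle\bar{\bu},(\mathbf{I}_m-\mathbf{M})\bar{\bu}\rangle\le N(1-\sigma)\|\bar{\bu}\|^2 .
\]
Using $\bu_i=\bP_i\bu_i$ and the Cauchy--Schwarz inequality, we obtain
\[
N\|\bar{\bu}\|^2=\sum_i\langle\bu_i,\bP_i\bar{\bu}\rangle\le\sqrt{N(1-\sigma)}\,\|\bu\|\,\|\bar{\bu}\|,
\]
so $N\|\bar{\bu}\|^2\le(1-\sigma)\|\bu\|^2$. The variational characterization of $a$ now gives
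\[
D(\bu)\ge a\big(\|\bu\|^2-N\|\bar{\bu}\|^2\big)\ge a\sigma\|\bu\|^2 .
\]
The Laplacian has trace $2b$, so $a\le2b$, and also $\sigma\le1$. This choice of $\gamma$ therefore has $\delta<1$, and \eqref{eq:rate} is the stated bound. \hfill$\square$

\section{Proof of Theorem \ref{thm:3}}\label{app:3}

For \eqref{eq:rand}, the recursion \eqref{eq:err} holds with $\bP_i$ replaced by the orthogonal projector onto the kernel of the drawn row. This projector also fixes every vector of $\kernel(\bH)$. Hence Lemma \ref{lem:id}, the inequality \eqref{eq:path}, and the relation $\sum_i\be_i(t)\perp\kernel(\bH)$ hold with the same proofs. The draws are independent of the graph process, so the proof of \eqref{eq:edge} applies conditionally on the draws made before time $t$. Averaging over these draws gives \eqref{eq:edge}, and thus \eqref{eq:drop}.

What may fail is the relation $\bH_i\be_i(t)=\mathbf{0}$. To replace it, let $R(\bu)\triangleq\sum_i\|\bH_i\bu_i\|^2/\|\bH_i\|_F^2$. If node $i$ draws row $r$ at time $t$, then $\bH_i^{(r)}\be_i(t+1)=0$, and so
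\[
\|\be_i(t+1)-\be_i(t)\|^2\ge\big|\bH_i^{(r)}\be_i(t)\big|^2\big/\big\|\bH_i^{(r)}\big\|^2 .
\]
The draw is independent of $\be(t)$. Averaging over it as in \cite{SV}, and using the diagonal terms of \eqref{eq:id} and the monotonicity of $f$, we find
\begin{equation}\label{eq:res}
\EE[f(t)-f(t+\kappa)]\ge\eta\,\EE[R(\be(t))].
\end{equation}

The quadratic form $\frac{\eta q}{4b\kappa}D+\frac{\eta}{2}R$ is positive definite on the subspace $\{\bu:\sum_i\bu_i\perp\kernel(\bH)\}$. Indeed, on this subspace $R(\bu)=0$ forces $\bu\in\mathcal{U}$, and $D$ is positive definite on $\mathcal{U}$. The average of \eqref{eq:drop} and \eqref{eq:res} thus gives $\EE[f(t+\kappa)]\le(1-\delta')\EE[f(t)]$ for all $t\ge1$, with a constant $\delta'\in(0,1)$. Both conclusions follow as at the end of Appendix \ref{app:1}. \hfill$\square$

\end{document}
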